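# Constrained Control without Navigation Fields in High-Dimensional Poisson Clutter: A Density Guarantee of Optimal Order for CBF-Based Reference Governors

Claude

*Autonomous unpublished manuscript*

**Abstract.** The CBF-based reference governor of Nakano, Garone, and Notomista updates the reference by a closed-form projection and uses no navigation field. Their proof of convergence to the target requires a convex admissible set. This paper gives a guarantee among heavily overlapping obstacles. The obstacles form an isotropic Poisson process of smooth, strongly convex bodies of comparable curvature in $\mathbb R^\ell$, and the start and target are conditioned to be free. We restrict the softmin to a sensing layer around each obstacle, start an exponentially prestabilized nonlinear plant at rest, and keep the nominal speed below an explicit bound. Suppose that the obstacles with their layers cover space at most a small constant times $\ell$ times on average; $\ell/400$ suffices for equal balls. Then, for large $\ell$, the governor safely converges to a target that may be exponentially far away, except with exponentially small probability. Its path is at most 4% longer than the straight segment. The linear order is optimal: for thin layers and coverage above a large multiple of $\ell$, with high probability no safe path exists.

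## I. INTRODUCTION

Control Barrier Functions (CBFs) enforce constraints through a minimal correction of a nominal input [2]. In nonconvex safe sets, this correction can create stable undesired equilibria [3], [4]. The convergence guarantees known to us for reactive laws in arbitrary dimension therefore require disjoint obstacles, a curvature condition on the boundary of the free space, or a global model of the environment [5]–[8]. Disjointness is very restrictive in high dimension: disjoint equal balls cover at most a fraction $2^{-(0.599+o(1))\ell}$ of $\mathbb R^\ell$ [9].

Explicit Reference Governors (ERGs) face the same difficulty. A Dynamic Safety Margin (DSM) keeps the plant safe, but convergence depends on a navigation field supplied by the designer [10]. Building on the use of DSMs as CBFs [11], Nakano, Garone, and Notomista [1] replace this field by a projection onto one softmin barrier constraint. They prove recursive feasibility, and they prove convergence to the target when the admissible references form a convex set. Their simulations suggest that the projection also finds its way around obstacles. This raises the question of how much clutter such a law can cross, compared with a planner that knows the whole map.

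We answer this question, up to a constant factor, for isotropic Poisson obstacles with two-sided curvature bounds in high dimension. Let $\lambda$ be the mean number of times a point is covered. With a finite sensing range and a sufficiently small nominal speed, the law of [1] converges with overwhelming probability up to $\lambda$ of order $\ell$ (Theorem 2). For thin sensing layers, only an exponentially small fraction of space is then free, and almost global convergence is false for every controller. At a constant multiple of this density, the prescribed start is enclosed and every planner fails (Proposition 2).

The closest work on random environments concerns the existence of paths. Karaman and Frazzoli [12] study speed limits in a planar random forest. For balls in high dimension, mean-field theory predicts caging near $\lambda=2.40\,\ell$ [13], and Charbonneau and Michelen [14] prove bounds on the percolation threshold of the free space. Our problem is to follow one given feedback, whose trajectory depends on every obstacle it has met. Viewing nearby obstacles as the constraints of a perceptron is an idea from the physics of jamming [15], and applying Gordon's inequality to perceptrons follows [16]. The new steps show that an obstacle opposes the motion less as it ages, and that the normals met by the closed loop can be dominated by independent Gaussian vectors.

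Section II sets up the model, and Section III collects the tools. Section IV defines the governor and proves the main theorem. Section V treats the density limits, and Section VI concludes.

## II. PROBLEM FORMULATION

Consider the prestabilized system with a governed reference,

$$
\dot x=f(x,\kappa(x,g)),\qquad \dot g=\rho, \tag{1}
$$

where $x\in\mathbb R^n$, $g\in\mathbb R^\ell$, and $f,\kappa$ are $C^1$. The equilibrium $x_g$ depends continuously on $g$, and a continuous output $y(x)\in\mathbb R^\ell$ satisfies $y(x_g)=g$. The system starts at rest, with $g(0)=g_0$ and $x(0)=x_{g_0}$. The target is $r$, and $L:=\|r-g_0\|>0$.

**Assumption 1 (Plant).** There are a $C^2$ function $V$ and constants $a,b,c_V,\bar\Gamma>0$ such that $V(x_g,g)=0$,

$$
V(x,g)\ge\max\{\|y(x)-g\|^2,\ c_V\|x-x_g\|^2\},
$$

and, wherever $V\le\bar\Gamma$,

$$
\nabla_xV\cdot f(x,\kappa(x,g))\le-2aV,\qquad \|\nabla_gV\|\le 2b\sqrt V. \tag{2}
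$$

For example, $\ddot y=-(y-g)-2\dot y$ satisfies this with $V=\|y-g\|^2+\|y-g+\dot y\|^2$, $a=1/2$, and $b=\sqrt2$, in every dimension.

Fix $M\ge1$. A *shape* is a $C^2$ function $\psi:\mathbb R^\ell\to\mathbb R$ with

$$
\psi(0)=-\tfrac12,\qquad \nabla\psi(0)=0,\qquad I\preceq\nabla^2\psi\preceq MI .
$$

An *environment* $\omega$ is a collection of centers $p_i$ and shapes $\psi_i$. For a fixed $\delta\in(0,1/2)$, put

$$
\varphi_i:=\psi_i(\cdot-p_i),\qquad h_i:=\varphi_i+\delta,\qquad O_i:=\{h_i<0\},\qquad K_i:=\{\varphi_i\le0\}.
$$

The set $O_i$ is the obstacle. The slightly larger set $K_i$ is the region in which the governor senses it. For $M=1$, each $K_i$ is a unit ball. Larger $M$ allows, for instance, ellipsoids with semiaxes in $[M^{-1/2},1]$.

**Assumption 2 (Environment).** The pairs $(p_i,\psi_i)$ form a Poisson process with intensity measure at most $\varrho\,dp\otimes Q(d\psi)$. Here $Q$ is a probability law on shapes that is invariant under orthogonal maps. The intensity vanishes on pairs whose region $K_i$ contains $g_0$ or $r$.

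The *coverage* is

$$
\lambda:=\varrho\;\mathbb E_Q\operatorname{vol}\{\psi\le0\}.
$$

We call the environment *homogeneous* if the intensity equals $\varrho\,dp\otimes Q$ on all remaining pairs. This is the stationary Boolean model conditioned on $g_0,r\notin\bigcup_iK_i$. No separation between obstacles is assumed.

The objective is to achieve $g(t)\to r$ and $x(t)\to x_r$ while $h_i(y(x(t)))\ge0$ for all $i$ and $t$.

## III. PRELIMINARIES

We write $u_+=\max\{u,0\}$ and $e(g)=(r-g)/\|r-g\|$. The letters $c,C$ denote positive absolute constants that may change between occurrences.

### A. Geometry of the Obstacles

Each $K_i$ lies between the balls of radii $M^{-1/2}$ and $1$ about $p_i$. Almost surely, every bounded set meets finitely many $K_i$. The Hessian bounds give $2\varphi_i+1\le\|\nabla\varphi_i\|^2\le M(2\varphi_i+1)$, so

$$
\|\nabla\varphi_i\|\le\sqrt M\ \text{ on }K_i,\qquad \|\nabla\varphi_i\|\ge1\ \text{ on }\{\varphi_i\ge0\}. \tag{3}
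$$

The divergence theorem and the inscribed ball give

$$
\operatorname{area}(\partial K_i)\le\ell\sqrt M\operatorname{vol}(K_i). \tag{4}
$$

### B. Poisson Processes and Gaussian Comparison

For a Poisson process $\omega$ with diffuse intensity $m$ and measurable $F\ge0$, the Mecke equation and the exponential formula [17] read

$$
\mathbb E\sum_{u\in\omega}F(u,\omega\setminus\{u\})=\int\mathbb E F(u,\omega)\,m(du), \tag{5}
$$

$$
\log\mathbb E\,e^{\sum_{u\in\omega}F(u)}=\int(e^{F}-1)\,dm. \tag{6}
$$

We use the following case of Gordon's min–max inequality [18], in the form given in [19]. Let $\xi_1,\dots,\xi_j,G\in\mathbb R^\ell$ and $N_1,\dots,N_j\in\mathbb R$ be independent standard Gaussians. For $\theta>0$, $v\in\mathbb R^j$, and $u\in\mathbb R$,

$$
\mathbb P\Big(\min_\mu\Big[\theta\Big\|\sum_i\mu_i\xi_i\Big\|+v\cdot\mu\Big]<u\Big)\le2\,\mathbb P\Big(\theta\|G\|+\min_\mu\sum_i\mu_i(v_i-\theta N_i)\le u\Big). \tag{7}
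$$

Both minima are over unit vectors $\mu$ with nonnegative entries.

## IV. REFERENCE GOVERNOR DESIGN

### A. Softmin Barrier and Reference Update

Decrease $\bar\Gamma$ so that $\bar\Gamma\le\delta^2/(4M)$, and define the DSMs

$$
\Delta_0:=\bar\Gamma-V(x,g),\qquad \Delta_i:=\frac{h_i(g)|h_i(g)|}{M}-V(x,g).
$$

The margin $\Delta_0$ also enforces any input or velocity constraint implied by $V\le\bar\Gamma$. Let $\chi$ be smooth and nonincreasing, equal to $1$ on $(-\infty,\delta/2]$ and to $0$ on $[\delta,\infty)$. For $\beta>0$, set

$$
H(x,g):=-\frac1\beta\log\Big(e^{-\beta\Delta_0}+\sum_i\chi(h_i(g))\big(e^{-\beta\Delta_i}+e^{-\beta h_i(g)}\big)\Big). \tag{8}
$$

This is the aggregation of transient and steady-state margins in [1]. The added cutoff $\chi$ removes obstacles that are not sensed.

Take the potential $V_g=k\big(\sqrt{1+\|g-r\|^2}-1\big)$ with $k>0$. The nominal update $\rho_0:=-\nabla_gV_g$ points along $e(g)$, and $\|\rho_0\|\le k\min\{1,\|g-r\|\}$. For $\alpha>0$, put

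$$
a_H:=-\nabla_gH,\qquad b_H:=\nabla_xH\cdot f(x,\kappa(x,g))+\alpha H.
$$

The update of [1] is the projection of $\rho_0$ onto $\{\rho:a_H\cdot\rho\le b_H\}$:

$$
\rho^\star=\rho_0-\frac{(a_H\cdot\rho_0-b_H)_+}{\|a_H\|^2}\,a_H, \tag{9}
$$

with $\rho^\star=\rho_0$ if $a_H=0$. The parameters $\alpha,\beta,\delta$ are arbitrary. We require only

$$
k\le\min\Big\{\frac{a\sqrt{\bar\Gamma}}{2b},\ \frac{a\,c_*}{400\,b^2\sqrt\ell},\ \frac{\alpha\bar\Gamma}{4\sqrt M}\Big\},\qquad c_*:=\frac{1-e^{-\beta\bar\Gamma/2}}{4+\beta M}. \tag{10}
$$

### B. Safety and a Condition for Progress

The softmin weights

$$
w_0=e^{\beta(H-\Delta_0)},\qquad w_i=\chi(h_i)e^{\beta(H-\Delta_i)},\qquad w_i'=\chi(h_i)e^{\beta(H-h_i)}
$$

sum to one. Let $w=w_0+\sum_iw_i\le1$. Differentiating (8) and using $\chi'\le0$ gives

$$
\nabla_xH=-w\nabla_xV,\qquad \nabla_gH=-w\nabla_gV+\sum_ic_i\nabla\varphi_i(g), \tag{11}
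$$

where $c_i\ge 2|h_i|w_i/M+w_i'$, and $c_i=0$ unless $g\in K_i$.

The first result adapts the feasibility argument of [1, Proposition 1].

**Proposition 1 (Well-posedness and safety).** Under Assumptions 1 and 2, the closed loop (1), (9) almost surely has a unique $C^1$ solution on $[0,\infty)$. Along it, $H>0$, $g\ne r$, $\|\rho^\star\|\le\|\rho_0\|$, $\sqrt V\le bk/a$, and $h_i(y(x))\ge0$ for all $i$.

*Proof.* Where $H\ge0$, each term in (8) is at most one. Separating the cases $h_i(g)\le\delta/2$ and $h_i(g)>\delta/2$ gives

$$
V\le\bar\Gamma,\qquad \sqrt{MV}\le\min\{h_i(g),\delta/2\}\quad\text{for all }i. \tag{12}
$$

By (3), every point of $O_i$ is farther than $\min\{h_i(g),\delta/2\}/\sqrt M$ from $g$. Since $\|y(x)-g\|\le\sqrt V$, the output is safe.

On $\{H>0\}$, (2) and (11) give $b_H\ge\alpha H>0$. Thus (9) is locally Lipschitz there, including near points with $a_H=0$. Also, $\rho=0$ is feasible, so $\|\rho^\star\|\le\|\rho_0\|$.

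Initially $H=\bar\Gamma$, and $\dot H\ge-\alpha H$. On bounded time intervals, $g$ is bounded, $x$ is bounded by (12), and $H$ stays away from zero. Hence the solution is global. The bound $\|\dot g\|\le k\|g-r\|$ gives $g\neq r$. Finally,

$$
\dot V\le-2aV+2b\sqrt V\,\|\rho^\star\| \tag{13}
$$

and $V(0)=0$ give $\sqrt V\le bk/a$. ∎

**Lemma 1.** Assume (10). Suppose that at some point of the solution there is $z$ with $\|z\|\le1/4$ and

$$
\nabla\varphi_i(g)\cdot(e(g)+z)\ge\frac1{100\sqrt\ell}\quad\text{whenever }g\in K_i. \tag{14}
$$

Then $\|\rho^\star-\rho_0\|\le\|z\|\,\|\rho_0\|$ at that point.

*Proof.* Proposition 1, (2), and (10) give $V\le\bar\Gamma/4$ and $\|\nabla_gV\|\le c_*/(200\sqrt\ell)$.

**Case 1:** $\sum_ic_i\ge c_*$. By (11) and (14),

$$
\nabla_gH\cdot(e+z)\ge\frac{c_*}{100\sqrt\ell}-\frac54\cdot\frac{c_*}{200\sqrt\ell}>0.
$$

Therefore $\|\rho_0\|(e+z)$ is feasible, and $\rho^\star$ is at least as close to $\rho_0$ as this vector.

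**Case 2:** $\sum_ic_i<c_*$. We claim that $c_i\ge(w_i+w_i')/(4+\beta M)$. For $h_i\ge1/\beta$, this follows from the bound after (11). For $h_i<1/\beta$, (12) gives $\Delta_i\ge0$, so $w_i'\ge e^{-1}w_i$ and $c_i\ge(w_i+w_i')/4$.

Summing the claim yields $w_0>e^{-\beta\bar\Gamma/2}$. Hence $H>\bar\Gamma/2-V\ge\bar\Gamma/4$, and $b_H>\alpha\bar\Gamma/4$. On the other hand, (3) and (11) give $\|a_H\|\le2\sqrt M c_*\le\sqrt M$. By (10), $a_H\cdot\rho_0\le b_H$, so $\rho^\star=\rho_0$. ∎

### C. Feasible Directions along Local Paths

It remains to establish (14) along the trajectory. We do so for every path that stays in a cone and does not anticipate obstacles. Throughout this subsection, Assumption 2 holds, $\ell\ge20$, and $0<\eta\le1/(4M)$.

**Definition 1 (Local path).** A *local $\eta$-path* assigns measurably to each environment a number $\zeta\in(0,L]$ and a $C^1$ curve $\gamma:[0,\zeta)\to\mathbb R^\ell$ such that:

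1. $\gamma(0)=g_0$, $\|\gamma(s)-r\|=L-s$, and $\|\gamma'(s)\|\le(1-\eta^2)^{-1/2}$.
2. If $\gamma$ first meets $K_i$ at $s_i<\zeta$, then the curve for the environment without obstacle $i$ is defined on $[0,s_i]$ and agrees with $\gamma$ there.

The first condition gives $e\cdot\gamma'=1$, and therefore

$$
(\gamma'-e)\perp e,\qquad\|\gamma'\|\le1.04,\qquad\|\gamma'-e\|\le0.26/M. \tag{15}
$$

For an obstacle first met at $s_i$, let $\nu_i$ be the outer unit normal of $K_i$ at $\gamma(s_i)$. Put $e_i=e(\gamma(s_i))$ and $m_i=\|\nabla\varphi_i(\gamma(s_i))\|\in[1,\sqrt M]$.

The next lemma bounds the present effect of an obstacle by data recorded at the first encounter. The bound improves as the obstacle ages.

**Lemma 2.** If $\gamma(s)\in K_i$ and $\|z\|\le\eta$, then

$$
\nabla\varphi_i(\gamma(s))\cdot\big(e(\gamma(s))+z\big)\ge m_i\Big(\nu_i\cdot z-1.2M(-\nu_i\cdot e_i)_++\frac{0.17\,(s-s_i)}{\sqrt M}\Big). \tag{16}
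$$

*Proof.* Write $D=L-s$, $D_i=L-s_i$, $\tau=s-s_i$, and $A=m_i(-\nu_i\cdot e_i)_+$. Evaluate the tangent approximation of $\varphi_i$ at the target:

$$
P(s):=\varphi_i(\gamma(s))+\nabla\varphi_i(\gamma(s))\cdot(r-\gamma(s)).
$$

Then $P'=D\,e^{\mathsf T}\nabla^2\varphi_i\,\gamma'$. Since $\|\nabla^2\varphi_i-\frac{M+1}2I\|\le\frac{M-1}2$, (15) gives

$$
e^{\mathsf T}\nabla^2\varphi_i\,\gamma'\ge1-\tfrac{M-1}{2}\|\gamma'-e\|\ge0.86.
$$

Also $P(s_i)\ge-D_iA$ and $\varphi_i(\gamma(s))\le0$. Integrating, we obtain

$$
D\,\nabla\varphi_i\cdot e\ \ge\ P(s)\ \ge\ D(0.43\tau-A)+\tau(0.43D_i-A).
$$

If $A\le0.43D_i$, this gives $\nabla\varphi_i\cdot e\ge0.43\tau-A$. Otherwise we use that the target is free: $0<\varphi_i(r)\le P(s)+MD^2/2$. Hence

$$
\nabla\varphi_i\cdot e\ge-\frac{MD}2=\frac{M\tau}2-\frac{MD_i}2\ge\frac\tau2-\frac{MA}{0.86}.
$$

In both cases, $\nabla\varphi_i\cdot e\ge0.43\tau-1.2MA$. Finally,

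$$
\nabla\varphi_i(\gamma(s))\cdot z\ge m_i\nu_i\cdot z-1.04M\tau\eta\ge m_i\nu_i\cdot z-0.26\tau.
$$

Add the two bounds and use $m_i\le\sqrt M$. ∎

The normals $\nu_i$ are dependent, and they are biased against the direction of motion. To handle this, give each obstacle an independent auxiliary mark $R_i$ with the chi distribution with $\ell+1$ degrees of freedom. The path does not depend on these marks. Define

$$
\xi_i:=R_i\nu_i+\frac{\gamma'(s_i)}{\|\gamma'(s_i)\|},\qquad\Lambda:=0.65\,\lambda\sqrt{M\ell}. \tag{17}
$$

**Lemma 3.** Fix $\bar s>0$ and a measurable map $U$ from $\mathbb R^\ell$ to the orthogonal matrices. Let

$$
\Xi=\{(s_i,\,U(\gamma(s_i))\xi_i):s_i\le\bar s\}.
$$

Let $\Pi$ be a Poisson process of rate $\Lambda$ on $[0,\bar s]$ with independent standard Gaussian marks in $\mathbb R^\ell$. Then $\mathbb P(\Xi\in\mathcal B)\le\mathbb P(\Pi\in\mathcal B)$ for every measurable family $\mathcal B$ of finite sets that is closed under adding points.

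*Proof.* Let $\mathcal N$ be the standard Gaussian measure on $\mathbb R^\ell$, and include the marks $R_i$ in $\omega$. We first show that, for measurable $F\ge0$,

$$
\mathbb E\sum_{i:\,s_i<\zeta}F(s_i,\xi_i,\omega\setminus\{i\})\le\Lambda\,\mathbb E\int_0^\zeta\!\!\int F(s,\xi,\omega)\,\mathcal N(d\xi)\,ds. \tag{18}
$$

By (5) and locality, we may fix $\omega$ and its curve $\gamma$, and integrate over one additional body $K+p$ that this fixed curve hits. A first hit at parameter $s$ means that $p=\gamma(s)-q$ for some $q\in\partial K$ with $\nu(q)\cdot\gamma'(s)\le0$. The map $(s,q)\mapsto\gamma(s)-q$ has Jacobian $|\nu(q)\cdot\gamma'(s)|$.

Apply the area formula and average over shapes. By orthogonal invariance and (4), the intensity of $(s,\nu)$ is at most

$$
\ell\sqrt M\lambda\,(-\nu\cdot\gamma'(s))_+\,ds\,\sigma(d\nu),
$$

where $\sigma$ is the uniform probability on the sphere.

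Put $X=R\nu$ and $u=\gamma'(s)/\|\gamma'(s)\|$. The density of $R$ is that of $\|G\|$ multiplied by $R/\mathbb E\|G\|$, where $G\sim\mathcal N$. Thus the intensity of $(s,X)$ is at most

$$
\frac{1.04\,\ell\sqrt M\lambda}{\mathbb E\|G\|}\,(-X\cdot u)_+\,ds\,\mathcal N(dX).
$$

Substitute $\xi=X+u$ and write $t=-X\cdot u$. Then

$$
t_+\,\mathcal N(dX)=t_+e^{1/2-t}\,\mathcal N(d\xi)\le e^{-1/2}\,\mathcal N(d\xi).
$$

Since $\mathbb E\|G\|\ge\ell/\sqrt{\ell+1}$ and $\ell\ge20$, this proves (18). Taking $F$ to indicate that $s$ is a first-encounter parameter of $\omega$ shows that the $s_i$ are almost surely distinct.

For a finite set $Y$, define

$$
W(s,Y)=\mathbb P\big(Y\cup\Pi|_{(s,\bar s]}\in\mathcal B\big),\qquad J(s,Y,\xi)=W(s,Y\cup\{(s,\xi)\})-W(s,Y).
$$

Then $0\le J\le1$. Conditioning on the first point of $\Pi$ after $s$ shows that $W(\cdot,Y)$ is absolutely continuous, with $\partial_sW=-\Lambda\int J\,d\mathcal N$. Following $W$ along $\Xi$ gives

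$$
\mathbf 1_{\mathcal B}(\Xi)-\mathbb P(\Pi\in\mathcal B)=\sum_{(s,\xi)\in\Xi}J(s,\Xi_{<s},\xi)-\Lambda\int_0^{\bar s}\!\!\int J(s,\Xi_{<s},\xi)\,\mathcal N(d\xi)\,ds,
$$

where $\Xi_{<s}$ consists of the points before $s$. Deleting obstacle $i$ changes neither $\Xi_{<s_i}$ nor $U(\gamma(s_i))$. By (18) and the orthogonal invariance of $\mathcal N$, the right side has nonpositive expectation. ∎

**Theorem 1 (Feasible directions).** Suppose that

$$
\lambda\le\frac{\eta^2\ell}{25M^4}. \tag{19}
$$

For every local $\eta$-path, the following holds except with probability at most

$$
\varepsilon:=C(1+L)\,\ell^{3/2}\exp\!\big(-c\,\eta^2\ell/M^2\big). \tag{20}
$$

For each $s<\zeta$, there is $z$ with $\|z\|\le0.99\eta$ that satisfies (14) at $g=\gamma(s)$.

*Proof.* Fix $\bar s$. For the encounters with $s_i\le\bar s$, put

$$
v_i=\sqrt{\ell/M}\,(\bar s-s_i),\qquad n_i=-\xi_i\cdot e_i,\qquad d_i=\big(Mf_1(n_i)-0.14v_i\big)_+,
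$$

where $f_1(u)=1.2(u+1)_++0.3$. Also put

$$
\Psi=\min_{\mu\ge0,\ \|\mu\|=1}\Big[0.99\eta\Big\|\sum_i\mu_i\xi_i\Big\|+0.02\sum_i\mu_iv_i\Big],
$$

with $\Psi=\infty$ if there are no encounters. We claim that

$$
\|d\|\le0.85\,\eta\sqrt\ell\le\Psi \tag{21}
$$

except with probability $Ce^{-c\eta^2\ell/M^2}$.

*Step 1: Reduction to independent marks.* Failure of either inequality persists when points are added. For the first, apply Lemma 3 with $U(g)$ sending $-e(g)$ to the first coordinate vector. For the second, take $U=I$. In each case we may assume that the $v_i$ form a Poisson process of rate $0.65M\lambda$ on an interval in $[0,\infty)$, with independent standard Gaussian marks.

For scalar Gaussian marks $N_i$, a function $f\ge0$, and $q>0$, let $Z=\sum_i(f(N_i)-qv_i)_+^2$. From (6) and $e^u-1\le ue^u$,

$$
\log\mathbb E e^{\theta Z}\le\theta\,\frac{0.65M\lambda}{3q}\,\mathbb E\big[f(N)^3e^{\theta f(N)^2}\big]. \tag{22}
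$$

Let $f_2(u)=u_+/4$. We have $\mathbb E(N+1)_+^3=4.091\ldots<1.6^3$ and $\mathbb EN_+^3<0.8$. Minkowski's inequality gives $\mathbb Ef_1(N)^3\le2.22^3<11$, and clearly $\mathbb Ef_2(N)^3<1/80$. By dominated convergence, some absolute $\theta_0>0$ satisfies

$$
\mathbb E\big[f_1^3e^{\theta_0f_1^2}\big]\le11,\qquad\mathbb E\big[f_2^3e^{\theta_0f_2^2}\big]\le1/80.
$$

*Step 2: The bound on $d$.* Use (22) with $f=Mf_1$, $q=0.14$, and $\theta=\theta_0/M^2$. By (19),

$$
\log\mathbb Ee^{\theta\|d\|^2}\le17.1\,\theta M^4\lambda\le0.69\,\theta\eta^2\ell.
$$

Since $0.85^2>0.72$, Markov's inequality proves the first half of the claim.

*Step 3: The bound on $\Psi$.* Let $Z_2=\sum_i(f_2(N_i)-0.02v_i)_+^2$. Apply (7) conditionally on the $v_i$. The Cauchy–Schwarz inequality and $\eta\le1/4$ give

$$
\mathbb P\big(\Psi<0.85\eta\sqrt\ell\big)\le2\,\mathbb P\big(0.99\eta\|G\|-\sqrt{Z_2}\le0.85\eta\sqrt\ell\big).
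$$

The event on the right requires $\|G\|\le0.97\sqrt\ell$ or $Z_2\ge0.01\eta^2\ell$. The former has probability at most $e^{-c\ell}$. For the latter, (22) and (19) give $\log\mathbb Ee^{\theta_0Z_2}\le0.006\,\theta_0\eta^2\ell$, and Markov's inequality applies. This proves the claim.

*Step 4: Construction of $z$.* By (21), every $\mu\ge0$ satisfies

$$
\max_{\|z\|\le0.99\eta}\ \sum_i\mu_i\big(\xi_i\cdot z+0.02v_i-d_i\big)\ge0.
$$

The minimax theorem, with $\mu$ in the simplex, gives a single $z$ with $\|z\|\le0.99\eta$ such that

$$
\xi_i\cdot z\ge d_i-0.02v_i\ge Mf_1(n_i)-0.16v_i\quad\text{whenever }s_i\le\bar s. \tag{23}
$$

*Step 5: All points of the path.* Require (21) for $\bar s=j/(10\sqrt\ell)$, $j=1,\dots,\lceil10L\sqrt\ell\rceil$. Require also $0.95\sqrt\ell\le R_i\le2\sqrt\ell$ for every encountered obstacle. By (18), the expected number of encounters is at most $\Lambda L\le\ell^{3/2}L$. Each mark is independent of the path and violates its bounds with probability at most $Ce^{-c\ell}$. The total failure probability is therefore bounded by (20).

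Given $s<\zeta$, choose a grid point with $0\le\bar s-s\le1/(10\sqrt\ell)$, and take $z$ from (23). Let $\gamma(s)\in K_i$. From (17) and the bounds on $R_i$,

$$
R_i\nu_i\cdot z\ge\xi_i\cdot z-\tfrac14,\qquad R_i(-\nu_i\cdot e_i)_+\le(n_i+1)_+,
$$

$$
0.17R_i(s-s_i)/\sqrt M\ge0.16(v_i-0.1).
$$

By (23), $R_i$ times the bracket in (16) is at least $0.3M-0.25-0.016>0.02$. Since $m_i\ge1$ and $R_i\le2\sqrt\ell$, Lemma 2 yields (14). ∎

### D. Convergence Analysis

**Theorem 2 (Safety and convergence in dense clutter).** Let Assumptions 1 and 2 hold, and let the governor (8), (9) satisfy (10). Suppose that

$$
0<\eta\le\frac1{4M},\qquad\lambda\le\frac{\eta^2\ell}{25M^4}.
$$

Then the solution starting at rest is almost surely safe for all time. With probability at least $1-\varepsilon$, where $\varepsilon$ is given by (20), the following also hold:

1. $\|\rho^\star-\rho_0\|\le\eta\|\rho_0\|$ for all $t\ge0$.
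2. The distance $D=\|g-r\|$ satisfies $\dot D\le-(1-\eta)kD/\sqrt{1+D^2}$. Moreover, $g(t)\to r$ and $x(t)\to x_r$.
3. The reference path has length at most $L/\sqrt{1-\eta^2}$.

*Proof.* Safety is Proposition 1. By enlarging $C$, we may assume $\ell\ge20$. Define

$$
t^*=\inf\{t\ge0:\|\rho^\star-\rho_0\|\ge\eta\|\rho_0\|\}.
$$

At $t=0$, we have $a_H=0$ by (2) and (11), so $t^*>0$. On $[0,t^*)$, the angle between $\dot g$ and $e(g)$ is at most $\arcsin\eta$. We can therefore parametrize $g$ by $s=L-\|g-r\|$. The resulting curve satisfies the first condition of Definition 1.

Suppose $g$ first meets $K_i$ at time $t_i<t^*$. On $[0,t_i]$, both $\chi(h_i(g))$ and $\chi'(h_i(g))$ vanish. Deleting obstacle $i$ thus leaves $a_H$, $b_H$, and $\rho^\star$ unchanged along this part of the solution. By uniqueness, the new solution agrees with the old one on $[0,t_i]$, and its stopping time also exceeds $t_i$. Hence the curve is a local $\eta$-path.

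On the event of Theorem 1, Lemma 1 gives $\|\rho^\star-\rho_0\|\le0.99\eta\|\rho_0\|$ on $[0,t^*)$. Both sides are continuous, and $\rho_0\ne0$ at every finite time. Therefore $t^*=\infty$, which proves the first assertion.

It follows that $\dot D=-e\cdot\rho^\star\le-(1-\eta)\|\rho_0\|$. Thus $g\to r$ and $\rho^\star\to0$. By (13), $V\to0$, so $x\to x_r$. The length bound follows from $\|\gamma'\|\le(1-\eta^2)^{-1/2}$. ∎

**Corollary 1.** Fix $M$, and let Assumptions 1 and 2 and condition (10) hold.

1. There is $c_M>0$ such that the following holds for all large $\ell$. If $\lambda\le\ell/(400M^6)$ and $L\le e^{c_M\ell}$, then with probability at least $1-e^{-c_M\ell}$ the governor converges safely along a path of length at most $1.04L$.
2. If $\lambda=o(\ell)$ and $\log(1+L)=o(\ell)$, then with probability tending to one it converges safely along a path of length $(1+o(1))L$.

*Proof.* The governor does not depend on $\eta$. For the first assertion, take $\eta=1/(4M)$. For the second, take

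$$
\eta^2=\max\Big\{25M^4\lambda/\ell,\ \sqrt{\log(\ell(1+L))/\ell}\Big\}.
$$

Then $\eta\to0$ and $\varepsilon\to0$. ∎

## V. DENSITY LIMITS

### A. Enclosure

Call a point *enclosed* if the sphere of radius $\ell^{-1/2}$ about it lies in $\bigcup_iO_i$. No safe continuous motion from that point can cross the sphere. The next proposition is a crude form of the caging described in [13]. We include a proof to calibrate Theorem 2, and do not claim the phenomenon as new.

**Proposition 2.** Fix $M$. Let the environment be homogeneous, with $\delta\le1/\ell$ and $L\ge3$. For all large $\ell$, each of the following conclusions holds with probability at least $1-e^{-\ell}$.

1. If $\lambda\ge C_M\ell$, for a suitable constant $C_M$, then $g_0$ is enclosed.
2. If $\lambda=\vartheta\ell$ for any fixed $\vartheta>0$, then some point $g\notin\bigcup_iK_i$ with $3\le\|g-r\|\le R_0$ is enclosed. Here $R_0$ depends only on $M$ and $\vartheta$.

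*Proof.* Let $g$ be $g_0$, or a point at distance at least $3$ from both $g_0$ and $r$. Put $\mathcal J=\{i:0<\varphi_i(g)\le1/\ell\}$. Obstacles with $\varphi_i(g)\le1/\ell$ have centers at distance less than $3/2$ from $g$. Hence the conditioning at $g_0$ and $r$ does not affect $\mathcal J$.

By (3) and the Hessian bound, $\{\psi\le1/\ell\}$ contains the dilation of $\{\psi\le0\}$ by $1+1/(2\ell\sqrt M)$. Thus $|\mathcal J|$ is Poisson with mean at least $\lambda/(2\sqrt M)$. Given $|\mathcal J|$, the directions $u_i$ of $\nabla\varphi_i(g)$ are independent and uniform on the sphere.

For $i\in\mathcal J$ and a unit vector $u$,

$$
h_i\big(g+u/\sqrt\ell\big)\le\frac{2+M/2}{\ell}+\frac{\|\nabla\varphi_i(g)\|\;u_i\cdot u}{\sqrt\ell}.
$$

By (3), this is negative when $\sqrt\ell\,u_i\cdot u<-(2+M/2)$. For large $\ell$, that condition defines a spherical cap of measure at least some $p_M>0$.

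We now use the $\epsilon$-net theorem [20]. For a class of VC dimension $d$, a sample of size $Cp^{-1}(d\log(2/p)+\log(2/\epsilon))$ meets every member of measure at least $p$, except with probability $\epsilon$. Half-spaces have VC dimension $\ell+1$. So there is $C_M'$ such that, given $|\mathcal J|\ge C_M'\ell$, the point $g$ is enclosed except with probability $e^{-\ell}/2$. The Poisson lower tail now proves the first assertion.

For the second, the Poisson mass function gives $\mathbb P(|\mathcal J|\ge C_M'\ell)\ge e^{-B_1\ell}$, with $B_1$ depending only on $M$ and $\vartheta$. Independently of $\mathcal J$, no $K_i$ contains $g\ne g_0$ with probability $e^{-\lambda}$. Thus $g$ is uncovered and enclosed with probability at least $e^{-B_2\ell}$, for another such constant $B_2$.

The ball of radius $R_0$ about $r$ contains at least $(R_0/3)^\ell-2$ points at distance at least $3$ from one another and from $g_0,r$. Their events are independent. Taking $R_0=3e^{B_2+1}$ completes the proof. ∎

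### B. Discussion and Comparison

*1) Comparison with planners and navigation functions.* Corollary 1 and the first part of Proposition 2 apply to the same homogeneous model with $\delta\le1/\ell$. For fixed $M$, complete knowledge of the map and unlimited computation therefore increase the tolerable coverage by at most a constant factor.

The second part shows that, even where the governor succeeds, there are open sets of admissible starts from which the target cannot be reached. Theorem 2 thus cannot follow from an almost global convergence result such as those of [5]–[8].

The free space in this regime is very small. By convexity, $\operatorname{vol}O_i\ge(1-2\delta)^\ell\operatorname{vol}K_i$. For $\delta\le1/\ell$ and $\ell\ge20$, the free volume fraction of the stationary model is at most $e^{-\lambda/9}$.

*2) Parameter selection and scope.* Condition (10) involves neither $\lambda$ nor $L$. For fixed $a,b,M,\alpha$, the choice $\delta=1/\ell$, $\bar\Gamma=\delta^2/(4M)$, and $\beta=1/\bar\Gamma$ permits a nominal speed of order $\ell^{-5/2}$.

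The speed bound keeps the plant term in (11) from deflecting the update, and the cutoff makes the path local. We do not treat arbitrary speeds or an untruncated softmin. The constants are not optimized, and (20) is informative only for large $\ell$. In particular, the theorem does not cover the two-link example of [1], and configuration-space obstacles of manipulators need not satisfy Assumption 2.

## VI. CONCLUSION

We proved that a closed-form CBF-based reference governor, with finite sensing range and bounded nominal speed, converges with high probability through high-dimensional isotropic Poisson obstacles of comparable curvature. It tolerates coverage proportional to the dimension, which for thin sensing layers is the best possible order for any method. In this model, a nearly straight safe path is found without a navigation field, a map, or online optimization. The sharp constant in the density threshold, and obstacles that are curved in only a few directions, remain open.
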